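# Universal Orders, Alphabetic Codes, and Majorizing Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected supremum of a Gaussian process is, up to constants, the cost of the best multiscale variable-length code for its index set. The tree underlying such a code is normally built from the index set. We ask how much is lost if the tree, or merely the left-to-right order of its leaves, is fixed on all of $\mathbb R^n$ before the index set is known. We show that the best random order loses a factor $\Theta((\log n)^{3/4})$. If the cost is averaged over a source instead of being maximized over points, the factor is $\Theta((\log n)^{1/2})$. A single order, built from Poisson tessellations, attains both rates. Every deterministic order loses a factor $\Omega(n^{1/4})$.

## I. Introduction

Let $T\subset\mathbb R^n$ be finite, let $g$ be a standard Gaussian vector, and put
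$$G(T):=\mathbf E\max_{t\in T}\langle g,t\rangle .$$
The majorizing measure theorem of Fernique and Talagrand [3] describes $G(T)$ in metric terms. Chu and Raginsky [1], following Maurer [2], cast it as a coding theorem. An admissible sequence $\mathcal C$ of variable-length codes describes each $t\in T$ to accuracy $\rho_k$ with $\ell_k(t)$ bits, and its cost at $t$ is
$$\sigma_{\mathcal C}(t):=\sum_{k\ge1}\rho_{k-1}\sqrt{\ell_k(t)} .$$
The theorem then reads $\inf_{\mathcal C}\max_t\sigma_{\mathcal C}(t)\asymp G(T)$. Throughout, $\lesssim$ and $\asymp$ hide absolute constants, and $\log$ is the binary logarithm.

An admissible sequence has two parts: a tree of nested cells, and codewords for those cells. The codewords come from Kraft's inequality. The tree is the delicate part, and in [1] it comes from a greedy procedure that evaluates $G$ on subsets of $T$. It is natural to ask whether one tree could serve every $T$, with only the codewords left to adapt.

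We give the designer somewhat more freedom than this. Only a linear order $\prec$ on $\mathbb R^n$ is fixed in advance. Once $T$ is revealed, any *alphabetic* codes may be used, that is, any codes whose codewords increase along $\prec$. This covers every pruning of a fixed tree. It also covers Maurer's truncation scheme [2], [1, Sec. III] applied to a fixed binary expansion of the points, followed by any re-encoding of the cells. For a probability measure $\mu$ on $T$, define
$$\sigma_\prec(T):=\inf_{\mathcal C}\max_{t\in T}\sigma_{\mathcal C}(t),\qquad \sigma_\prec(T,\mu):=\inf_{\mathcal C}\int\sigma_{\mathcal C}\,d\mu ,$$
with infima over alphabetic sequences. If $\prec$ may depend on $T$, the restriction costs only a constant factor.

In this paper we determine its cost when $\prec$ may not depend on $T$. For $n\ge2$, with infima over random orders,
$$\inf_\prec\ \sup_T\frac{\mathbf E\,\sigma_\prec(T)}{G(T)}\asymp(\log n)^{3/4},\qquad \inf_\prec\ \sup_{T,\mu}\frac{\mathbf E\,\sigma_\prec(T,\mu)}{G(T)}\asymp(\log n)^{1/2}. \tag{1}$$
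In the upper bounds, $n$ can be replaced by $\log|T|$, and the cells are traces of fixed partitions of $\mathbb R^n$. For comparison, Dudley's entropy integral can exceed $G(T)$ by a factor of order $\log n$, although its nets are chosen for $T$. Randomness is essential in (1): a deterministic order loses at least a constant times $n^{1/4}$.

We know of no earlier work on this question. The algorithms for chaining trees in [5] take $T$ as input, and the information-theoretic characterizations of $G(T)$ in [6], [7] do not address the choice of a tree. Ziv's dithered quantizer [8] does not depend on the source, but its guarantee allows a loss of order $n$ bits, which can amount to a factor $\sqrt n$ here. Orders that must serve all subsets have been studied for the traveling salesman problem [9], [10].

Two of our tools are borrowed. The tessellation is that of Smith's max-stable process [11, Ex. 8], which is also the Poisson functional representation [12] of the Gaussian channel. The lower bounds use Föllmer's drift, as in Lehec's proof of the transportation inequality [13]. The main work on both sides is to show that the effects of $K\asymp\log n$ scales add in $\ell_2$. This makes a weighted sum of codelengths grow like $\sqrt K$, while the corresponding sum of squared resolutions grows like $K$. Their geometric mean is $K^{3/4}$.

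## II. Preliminaries

### A. Alphabetic codes

We use the terminology of [1]. An *admissible sequence* on $T$ consists of idempotent maps $\pi_k:T\to T$, uniquely decodable binary codes $f_k$ on $\pi_k(T)$, and resolutions $\rho_k\to0$, for $k\ge1$. The *cells* of level $k$ are the fibers of $\pi_k$, and $\ell_k(t)$ is the length of $f_k(\pi_k(t))$. One requires that the cells be nested, that $|t-\pi_k(t)|\le\rho_k$, and that $\ell_k(t)$ be nondecreasing in $k$. Level $0$ has the single cell $T$, with $\rho_0=\operatorname{diam}T$ and $\ell_0=0$. By the Kraft–McMillan inequality, at most $2^a$ cells of a given level have codelength at most $a$.

The sequence is *alphabetic* for $\prec$ if each $f_k\circ\pi_k$ is nondecreasing from $(T,\prec)$ to the lexicographic order. Its cells are then intervals of $(T,\prec)$. Conversely, if the cells are intervals with positive weights $Q_i$ of sum at most $1$, the Gilbert–Moore code [4] is an alphabetic prefix code with lengths $\lceil\log(1/Q_i)\rceil+1$. In particular, any admissible sequence can be made alphabetic for a depth-first order of its tree, at the price of one bit per codeword.

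A *random order* is one whose restriction to each finite set is a random variable.

### B. Some facts about Gaussian vectors

We recall three facts from [3, Ch. 2]. First, $\operatorname{diam}T\le\sqrt{2\pi}\,G(T)$. Second, by Sudakov minoration, $T$ has an $r$-net $N\subset T$ with $\ln|N|\lesssim G(T)^2/r^2$. Third, by the majorizing measure theorem, there are sets $T_i\subset T$ with $|T_i|\le2^{2^i}$, equal to $T$ for large $i$, such that
$$\sum_{i\ge0}2^{i/2}\operatorname{dist}(t,T_i)\lesssim G(T),\qquad t\in T. \tag{2}$$

The dual form of the Gaussian transportation inequality [14] states that $\ln\mathbf E\exp\inf_y\{f(y)+|g-y|^2/2\}\le\mathbf Ef(g)$ for Lipschitz $f$. For a maximum of finitely many affine functions, it gives
$$\ln\mathbf E\exp\max_i\big[\langle g,v_i\rangle+b_i\big]\le\mathbf E\max_i\big[\langle g,v_i\rangle+\tfrac12|v_i|^2+b_i\big]. \tag{3}$$

Let $\varphi$ be the standard Gaussian density. For compact $S$, the Wills functional [15], [16] satisfies
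$$\mathcal W(S):=\int\max_{x\in S}\varphi(y-x)\,dy=\mathbf E\max_{x\in S}e^{\langle g,x\rangle-|x|^2/2}\le e^{G(S)} . \tag{4}$$
It is monotone, translation invariant, and subadditive under unions.

Finally, Jensen's inequality applied to $e^{\langle v,g\rangle}$ shows that, for any event $E$ of positive probability,
$$|\mathbf E[g\mid E]|^2\le2\ln(1/\mathbf P[E]). \tag{5}$$

## III. The upper bound

### A. One tessellation

Let $\Pi$ be a Poisson process on $\mathbb R^n\times(0,\infty)$ with Lebesgue intensity. The *score* of $(y,u)\in\Pi$ at $x$ is $\ln(\varphi(y-x)/u)$. Let $h(x)$ be the largest score, and let $L(x)\in\Pi$ attain it, with ties resolved by the smaller $u$.

For compact $S$, the number of points whose score exceeds $a$ somewhere on $S$ is Poisson with mean $e^{-a}\mathcal W(S)$. Thus $L$ is almost surely defined everywhere, and $\exp(-\max_Sh)$ is exponential with rate $\mathcal W(S)$. Hence
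$$\mathbf E\max_Sh\le\ln\mathcal W(S)+1. \tag{6}$$

For a fixed center $z$, change variables to $\xi=y-z$ and $\Gamma=u/\varphi(y-z)$. The points of $\Pi$ become $(\xi^z_j,\Gamma^z_j)_{j\ge1}$. Here $\Gamma^z_1<\Gamma^z_2<\cdots$ are unit-rate Poisson arrivals, and the $\xi^z_j$ are independent standard Gaussian vectors, independent of the arrivals. The score of the $j$th point at $z+v$ is
$$\langle\xi^z_j,v\rangle-\tfrac12|v|^2-\ln\Gamma^z_j. \tag{7}$$

We bound in turn the number of cells of $L$, their diameters, and their codelengths.

**Lemma 1.** *For compact $S$ of diameter $\Delta$, we have $\mathbf E|L(S)|\le\exp(2G(S)+\Delta^2/2)$.*

*Proof.* Assume $0\in S$. Let $\overline\varphi(y)$ and $\underline\varphi(y)$ be the maximum and minimum of $\varphi(y-x)$ over $x\in S$, and put $w=\int\underline\varphi$. Jensen's inequality gives $w\ge\exp(-G(S)-\Delta^2/2)$. If $(y,u)\in L(S)$, then no other point $(y',u')$ satisfies $u'<u\,\underline\varphi(y')/\overline\varphi(y)$. The Mecke formula therefore gives
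$$\mathbf E|L(S)|\le\iint e^{-uw/\overline\varphi(y)}\,du\,dy=\mathcal W(S)/w .$$
Now use (4). ∎

For finite $S$ and a map $c:S\to S$, write $v_x=x-c(x)$ and $V=\{v_x:x\in S\}$. Define
$$\kappa(S):=\min_c\Big[1+\ln|c(S)|+\max_x|v_x|^2+G(V)\Big].$$

**Lemma 2.** *Let $\delta$ be the largest distance between $x,x'\in S$ with $L(x)=L(x')$. Then $\mathbf E\delta^2\le24\,\kappa(S)$.*

*Proof.* If $L(x)=L(x')$, the score of this point at $(x+x')/2$ is $\frac12(h(x)+h(x'))+\frac18|x-x'|^2$. Hence
$$\delta^2/8\le\max_{(S+S)/2}h+\max_S(-h).$$
Fix $c$, and put $N=|c(S)|$ and $r=\max_x|v_x|$. The set $(S+S)/2$ is covered by $N^2$ translates of $(V+V)/2$. By (4) and (6), the first maximum has mean at most $2\ln N+G(V)+1$. By (7) with $j=1$,
$$\max_Se^{-h}\le e^{r^2}\sum_{z\in c(S)}\Gamma_1^z\max_{v\in V}e^{-\langle\xi_1^z,v\rangle-|v|^2/2}.$$
Jensen's inequality and (4) bound the mean of the second maximum by $r^2+\ln N+G(V)$. ∎

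The next lemma allows an arbitrary offset $b$. This is what will let us combine different scales.

**Lemma 3.** *Let $S$ be finite, let $c:S\to S$, and let $p$ be positive weights on $c(S)$ with sum at most $1$. There is a probability distribution $q$ on $\Pi$, determined by $\Pi$, $c$ and $p$, such that $\lambda(x):=-\ln q(L(x))$ satisfies*
$$\mathbf E\max_{x\in S'}[\lambda(x)+b(x)]\le\ln4+\mathbf E\max_{x\in S'}\Big[4\sqrt2\langle g,v_x\rangle+16|v_x|^2+2\ln\frac1{p(c(x))}+b(x)\Big]$$
*for every nonempty $S'\subset S$ and every $b:S'\to\mathbb R$.*

*Proof.* For each $z\in c(S)$, give the $j$th point seen from $z$ the weight $w_{z,j}=p(z)(\Gamma_1^z/\Gamma_j^z)^2$. Add these weights over $z$, and divide by their total $M$ to obtain $q$. For $j\ge2$ the ratio $\Gamma^z_1/\Gamma^z_j$ is $\mathrm{Beta}(1,j-1)$. Its second moment is $2/(j(j+1))$ for all $j\ge1$, so $\mathbf EM\le2$.

Fix $x$, let $z=c(x)$, and let $j$ be the index of $L(x)$ seen from $z$. Comparing with the first point in (7) gives $\ln(\Gamma^z_j/\Gamma^z_1)\le\langle\xi^z_j-\xi^z_1,v_x\rangle$. Therefore
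$$\lambda(x)-\ln M\le\ln w_{z,j}+2\ln\frac1{w_{z,j}}\le\ln w_{z,j}+2\ln\frac1{p(z)}+4\langle\xi_j^z-\xi_1^z,v_x\rangle .$$
With $F(y):=\max_{x\in S'}[4\langle y,v_x\rangle-2\ln p(c(x))+b(x)]$, it follows that
$$\max_{S'}[\lambda+b]\le\ln M+\ln\sum_{z,j}w_{z,j}\,e^{F(\xi^z_j-\xi^z_1)} .$$
In each summand the two factors are independent. The second has mean $\mathbf Ee^{F(\sqrt2g)}$ if $j\ge2$, and at most this if $j=1$, because $F$ is convex. By Jensen's inequality, the right side has mean at most $\ln4+\ln\mathbf Ee^{F(\sqrt2g)}$. Apply (3). ∎

### B. The order and its codes

Take independent copies $L^{(k)}$, $k\in\mathbb Z$, of $L$, and put $L_k(x)=L^{(k)}(2^kx)$. By Lemma 1 and the Borel–Cantelli lemma, almost surely every ball lies in a single cell of $L_k$ for all sufficiently negative $k$.

Declare $x\prec x'$ if, at the least $k$ with $L_k(x)\ne L_k(x')$, the point $L_k(x)$ has the smaller $u$-coordinate. Points that are never separated are compared in some fixed linear order. This defines a random order whose law is invariant under $x\mapsto2x$.

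**Theorem 1.** *Let $T\subset\mathbb R^n$ be finite with $|T|\ge2$. Put $n_T=\min\{n,\log|T|\}$ and $K=\lceil2\log(2n_T)\rceil$. There is a random admissible sequence $\mathcal C$ on $T$, alphabetic for $\prec$, such that*
$$\mathbf E\max_{t\in T}\sigma_{\mathcal C}(t)\lesssim K^{3/4}G(T),\qquad\max_{t\in T}\mathbf E\,\sigma_{\mathcal C}(t)\lesssim K^{1/2}G(T).$$

*Proof.* By dilation, assume $1/2\le G(T)\le1$, so that $\operatorname{diam}T\le3$. Let $\mathcal B_k$ be the partition of $T$ by the values of $(L_j)_{j\le k}$. These partitions are nested and their cells are intervals. For $k\ge1$, let $\pi_k$ select the least element of each cell of $\mathcal B_k$, and let $\rho_k$ be the largest cell diameter.

*Resolutions.* For $k\ge1$,
$$\kappa(2^kT)\lesssim\min\{2^k,\ k\,n_T\}. \tag{8}$$
For the first bound, let $c$ map to a Sudakov net of radius $2^{k/2}$, and use $G(V)\le2G(2^kT)$. For the second, take either the identity map or a $1$-net of size at most $(1+6\cdot2^k)^n$, for which $G(V)\le\sqrt n$.

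By (8), each term $2^{-k}\kappa(2^kT)$ is $O(1)$, and the terms with $k>K$ have sum $O(1)$. Lemma 2 gives
$$\mathbf E\sum_{k\ge1}2^k\rho_{k-1}^2\lesssim K. \tag{9}$$
In particular, $\rho_k\to0$ almost surely.

*Codewords.* For each $k\ge1$, apply Lemma 3 to $L^{(k)}$ and $2^kT$, obtaining a function $\lambda_k$ on $T$. For $k>K$, take the map $c$ that attains $\kappa(2^kT)$ and uniform weights $p$. Then
$$\mathbf E\sum_{k>K}2^{-k}\max_t\lambda_k(t)\lesssim1. \tag{10}$$

For $k\le K$, use the sets in (2). Let $t^{(i)}$ be a point of $T_i$ nearest to $t$, put $e_i(t)=|t-t^{(i)}|$, and define
$$i_k(t)=\min\{i:2^ke_i(t)\le2^{i/2}\},\qquad c_k(t)=t^{(i_k(t))}.$$
Use the map $2^kt\mapsto2^kc_k(t)$ and the weights $p(2^kz)=\sum_{i:\,z\in T_i}2^{-i-1}/|T_i|$. Since $-\ln p(2^kz)\le2^{i+1}$ for $z\in T_i$, the terms $16|v_x|^2-2\ln p(c(x))$ in Lemma 3 total at most $20\cdot2^{i_k(t)}$.

If $i_k(t)=i\ge1$, then $2^{-k}<2^{-(i-1)/2}e_{i-1}(t)$. Summing a geometric series for each $i$ and using (2), we get
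$$\sum_{k=1}^K2^{i_k(t)-k}\le1+4\sum_{i\ge0}2^{i/2}e_i(t)\lesssim1. \tag{11}$$

Give the cell of $\mathcal B_k$ containing $t$ the weight $|\mathcal B_0|^{-1}\exp(-\sum_{j=1}^k\lambda_j(t))$. These weights have sum at most $1$ and are nonincreasing in $k$. Their Gilbert–Moore codes therefore complete an alphabetic admissible sequence, and
$$\sum_{k\ge1}2^{-k}\ell_k(t)\lesssim1+\ln|\mathcal B_0|+\sum_{k\ge1}2^{-k}\lambda_k(t). \tag{12}$$
By Lemma 1, $\mathbf E\ln|\mathcal B_0|\le\sum_{k\le0}\ln\mathbf E|L_k(T)|\lesssim1$. Lemma 3 with a singleton $S'$, together with (10)–(12), now gives
$$\max_t\mathbf E\sum_{k\ge1}2^{-k}\ell_k(t)\lesssim1. \tag{13}$$

*Combining the scales.* Apply Lemma 3 to $\max_t\sum_{k=1}^K2^{-k}\lambda_k(t)$ one level at a time. At level $k$, condition on all other randomness, and let $b$ be $2^k$ times the sum of the other terms. After $K$ steps, (11) gives
$$\mathbf E\max_t\sum_{k=1}^K2^{-k}\lambda_k(t)\lesssim1+\mathbf E\max_t\sum_{k=1}^K\langle g_k,t-c_k(t)\rangle ,$$
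where $g_1,\dots,g_K$ are independent standard Gaussian vectors. Telescoping yields
$$\sum_{k=1}^K\langle g_k,t-c_k(t)\rangle=\sum_{i\ge1}\Big\langle\sum_{k:\,i_k(t)<i}g_k,\ t^{(i)}-t^{(i-1)}\Big\rangle. \tag{14}$$
Since $i_k(t)$ is nondecreasing in $k$, each inner sum runs over an initial segment of $\{1,\dots,K\}$.

Let $\Xi\ge0$ be the least number such that $\langle g_1+\dots+g_k,v\rangle\le\Xi\,2^{i/2}\sqrt K\,|v|$ for all $k\le K$, $i\ge1$ and $v\in T_i-T_{i-1}$. Doob's inequality and a union bound give
$$\mathbf P[\Xi>u]\le\sum_{i\ge1}2^{2^{i+1}}e^{-u^22^{i-1}},$$
so $\mathbf E\,\Xi\lesssim1$. By (2), the quantity (14) is $\lesssim\Xi\sqrt K$ for every $t$. With (10) and (12), this shows that
$$\mathbf E\max_t\sum_{k\ge1}2^{-k}\ell_k(t)\lesssim\sqrt K. \tag{15}$$

Finally,
$$\sigma_{\mathcal C}(t)\le\Big(\sum_{k\ge1}2^k\rho_{k-1}^2\Big)^{1/2}\Big(\sum_{k\ge1}2^{-k}\ell_k(t)\Big)^{1/2}.$$
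Both claims follow from (9), (13), (15) and the Cauchy–Schwarz inequality. ∎

## IV. The lower bounds

A two-point set shows that all the ratios considered are at least an absolute constant. We may therefore assume that $n$ exceeds a large absolute constant.

The plan is to find, at each of many scales, an interval of the order that contains two distant points and whose location cannot be predicted from $T$. A code must cut this interval, and its few short codewords are unlikely to do so.

### A. Brownian motion with side information

Let $(B_u)_{0\le u\le1}$ be standard Brownian motion in $\mathbb R^n$, independent of $g$, and put $X=B_1$. Entropies are in nats. If $A$ is a finite-valued function of $X$, then $H(A\mid B_u)$ is nonincreasing in $u$, by the Markov property. We need the following form of the classical innovations construction.

**Lemma 4.** *Let $A_1,\dots,A_K$ be finite-valued functions of $X$, revealed at times $0\le u_1<\dots<u_K<1$. Put $\bar A_u=(A_j:u_j\le u)$, and let $\mathcal G_u$ be generated by $\bar A_u$ and $(B_v)_{v\le u}$. Define*
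$$a_u=\frac{\mathbf E[X-B_u\mid\mathcal G_u]}{1-u},\qquad W_u=B_u-\int_0^ua_v\,dv .$$
*Then $(a_u)_{u<1}$ is a $\mathcal G$-martingale, $(W_u)_{u\le1}$ is a $\mathcal G$-Brownian motion, and*
$$(1-u)\,\mathbf E|a_u|^2\le2H(\bar A_u\mid B_u). \tag{16}$$

*Proof.* Given $X$ and the path up to time $u$, the remaining path is a Brownian bridge. Hence $\mathbf E[B_v-B_u\mid\mathcal G_u]=(v-u)a_u$ for $u\le v\le1$. It follows that $a$ is a martingale, and then that $W$ is one. The integral converges at $1$ because $\mathbf E|a_u|^2\le n/(1-u)$. Since $W$ is continuous and has the quadratic variation of $B$, Lévy's characterization applies. For (16), condition on $B_u$ and apply (5) to $(X-B_u)/\sqrt{1-u}$. ∎

### B. Intervals at one scale

Let $\Omega=n^{-1}\mathbb Z^n\cap[-n,n]^n$, so that $|\Omega|\le2^{n^2}$. Let $[x]$ be a nearest point of $\Omega$ to $x$, chosen measurably.

Fix a deterministic order on $\Omega$, and write the rank of each point with $n^2$ binary digits. A *block* of depth $d$ is a nonempty set consisting of all points whose ranks begin with $d$ given digits. Blocks are intervals, any two are nested or disjoint, and each point lies in at most $n^2+1$ of them.

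For parameters $m\in[n^{1/4},n^{1/2}]$ and $\theta\in[(\ln n)^{-2},1]$, put
$$s=\frac\theta m,\qquad\tau=\frac{\sqrt\theta}m,\qquad\varepsilon=\frac{\sqrt{\tau n}}4,\qquad Rx=(1-\tau)x+\sqrt{2\tau-\tau^2}\,g .$$
Let $Z=B_{1-s}$ and $\nu_z(I)=\mathbf P[\,[X]\in I\mid Z=z]$.

**Lemma 5.** *There is a block $A=A(X)$ containing $[X]$ such that $H(A\mid Z)\le2m$ and the following event $E$ has probability at least $0.98$:*

1. *$|[X]-X|\le1$ and $\nu_Z(A)\le e^{-m/4}$;*
2. *some $t'\in A$ satisfies $|t'-RX|\le41$ and $|t'-[X]|\ge2\varepsilon$.*

*Proof.* Let $I_d(x)$ be the block of depth $d$ containing $[x]$, and put
$$J_d(x)=\mathbf E[-\ln\nu_Z(I_d(x))\mid X=x].$$
Let $A(x)=I_d(x)$ for the least $d$ with $J_d(x)\ge m$, taking $d=n^2$ if there is none. If $|x|\le n-1$, such a $d$ exists, because $\nu_z(I_{n^2}(x))\le(2\pi sn^2)^{-n/2}\le e^{-m}$.

*Entropy.* A block has at most two children, so each ratio $\nu_Z(I_{d-1}(X))/\nu_Z(I_d(X))$ has mean at most $2$. Since $J_d<m$ before the chosen depth,
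$$\mathbf E[-\ln\nu_Z(A)]\le m+\mathbf E\ln\sum_{d=1}^{n^2}\frac{\nu_Z(I_{d-1}(X))}{\nu_Z(I_d(X))}\le m+\ln(2n^2).$$
Also $\sum_I\nu_z(I)\le n^2+1$, where the sum runs over all blocks. Gibbs' inequality gives $H(A\mid Z)\le m+\ln(2n^2(n^2+1))\le2m$.

*Property 1.* For a fixed block $I$, we have $\nabla_z\ln\nu_z(I)=s^{-1/2}\,\mathbf E[g\mid[z+\sqrt s\,g]\in I]$. By (5), the function $\psi_I(z)=\sqrt{-\ln\nu_z(I)}$ is $(2s)^{-1/2}$-Lipschitz.

Given $X=x$, the vector $Z$ is Gaussian with covariance $s(1-s)\mathrm{Id}$. By the Poincaré inequality, $\psi_{A(x)}(Z)$ has conditional variance at most $1/2$. If $|x|\le n-1$, its conditional second moment is at least $m$. Chebyshev's inequality shows that it is at least $\sqrt m/2$ with probability $1-O(1/m)$. Thus property 1 holds with probability $1-o(1)$.

*Property 2.* Apply Lemma 4 with $A$ revealed at time $0$. By (16), $\mathbf E|a_u|^2\le4m/(1-u)$ for $u\ge1-s$. Since $a$ is a martingale, $\mathbf E|a_u|^2\le4m/s$ for $u\le1-s$. So $X'=B_{1-\tau}+W_1-W_{1-\tau}$ satisfies
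$$\|X-X'\|_{L^2}\le\int_{1-\tau}^1\|a_u\|_{L^2}\,du\le2(\tau+s)\sqrt{m/s}\le4 .$$
The increment $W_1-W_{1-\tau}$ is independent of $(B_{1-\tau},A)$. Replacing it by a copy independent of $B$ therefore preserves the law of $(X',A)$. After this replacement, $X'$ and $X$ are jointly Gaussian standard vectors with correlation $1-\tau$, as are $RX$ and $X$. Hence $(X',A)$ and $(RX,A)$ have the same law.

It follows that the distance from $RX$ to $\{x:[x]\in A\}$ has second moment at most $16$. It is less than $40$ with probability at least $0.99$. With probability $1-o(1)$, we also have $|X|,|RX|\le2\sqrt n$ and $|X-RX|\ge\sqrt{\tau n}$, since $X-RX\sim N(0,2\tau\,\mathrm{Id})$. Rounding gives $t'\in A$ with $|t'-RX|\le41$ and $|t'-[X]|\ge\sqrt{\tau n}-42\ge2\varepsilon$. ∎

### C. Many scales

For $1\le K\le\frac1{44}\log n$, put $m_j=2^{11(j-K)}\sqrt n$ for $j=1,\dots,K$. A subscript $j$ marks the objects of Lemma 5 for the parameters $(m_j,\theta)$.

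The next proposition gives a Gaussian vector that lies within a bounded distance of $X$ and yet predicts none of the blocks $A_j$.

**Proposition 1.** *Let $\theta=1/K$. There is a standard Gaussian vector $W$, determined by the path $B$, with the following property. For each $j$, and each set $P\subset\Omega$ determined by $(W,g)$ with $|P|\le2e^{m_j/16}$,*
$$\mathbf P\big[E_j,\ |X-W|\le40,\ A_j\cap P=\varnothing\big]\ge0.9 .$$

*Proof.* Apply Lemma 4 with $u_j=1-s_j$, and let $W=W_1$. Put $u_{K+1}=1$. We have $a_u=0$ for $u<u_1$. For $u_j\le u<u_{j+1}$, we have $H(\bar A_u\mid B_u)\le2\sum_{i\le j}m_i\le4m_j$. Since $a$ is a martingale,
$$\mathbf E|X-W|^2=\mathbf E\Big|\int_0^1a_u\,du\Big|^2=2\int_0^1(1-u)\,\mathbf E|a_u|^2\,du\le16\sum_js_jm_j=16 .$$
So $|X-W|\le40$ with probability at least $0.99$.

Fix $j$. Let $\omega$ be the conditional probability, given $Z_j$, of the realized value of $(A_1,\dots,A_{j-1})$. Then
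$$\mathbf E\ln(1/\omega)\le2\sum_{i<j}m_i\le2m_j/2047 ,$$
so $\omega\ge e^{-m_j/8}$ with probability at least $0.99$.

Let $\mathcal H$ be generated by $(B_u)_{u\le u_j}$, $(A_1,\dots,A_{j-1})$, $W_1-W_{u_j}$ and $g$. Both $P$ and $\omega$ are $\mathcal H$-measurable. The pair $(W_1-W_{u_j},g)$ is independent of $\mathcal G_{u_j}$, and $A_j$ is $\mathcal G_{u_j}$-measurable. Hence, for every block $I$,
$$\mathbf P[A_j=I\mid\mathcal H]=\mathbf P[A_j=I\mid Z_j,A_1,\dots,A_{j-1}]\le\nu_{Z_j}(I)/\omega .$$
At most $(n^2+1)|P|$ blocks meet $P$. Summing over those with $\nu_{Z_j}(I)\le e^{-m_j/4}$ gives
$$\mathbf P\big[E_j,\ \omega\ge e^{-m_j/8},\ A_j\cap P\neq\varnothing\big]\le2(n^2+1)e^{-m_j/16}=o(1).$$
Adding the failure probabilities completes the proof. ∎

We can now prove the lower bounds in (1).

**Theorem 2.** *For every $n\ge2$ and every random order on $\mathbb R^n$,*
$$\sup_T\frac{\mathbf E\,\sigma_\prec(T)}{G(T)}\gtrsim(\log n)^{3/4},\qquad\sup_{T,\mu}\frac{\mathbf E\,\sigma_\prec(T,\mu)}{G(T)}\gtrsim(\log n)^{1/2},$$
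*where $T$ ranges over finite sets with at least two points.*

*Proof.* Let $K=\lfloor\frac1{44}\log n\rfloor$. For each bound we construct a random instance in $\Omega$ whose law does not depend on the order and satisfies $\mathbf EG(T)\lesssim\sqrt n$. By Fubini's theorem, it then suffices to show that every deterministic order has expected cost $\gtrsim K^{3/4}\sqrt n$ in the first case and $\gtrsim K^{1/2}\sqrt n$ in the second. Fix the order. The instance takes finitely many values, and for each of them we fix an arbitrary alphabetic sequence $\mathcal C$.

For a finite set $Q\subset\mathbb R^n$, let
$$T(Q)=\{t\in\Omega:\ |t-\alpha x-\beta g|\le100\ \text{ for some }x\in Q,\ \alpha,\beta\in[0,1]\}.$$
Then $0\in T(Q)$ and
$$G(T(Q))\le G(Q\cup\{0\})+|g|+100\sqrt n. \tag{17}$$

Let $k_j$ be the least $k\ge0$ with $\rho_k<\varepsilon_j$. Since $\varepsilon_{j+1}\le\varepsilon_j/2$, we have $\sum_{j:\,k_j=k}\varepsilon_j\le2\rho_{k-1}$ for $k\ge1$. This and the definition of $\varepsilon_j$ give
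$$\sigma_{\mathcal C}(t)\ge\frac12\sum_{j=1}^K\varepsilon_j\sqrt{\ell_{k_j}(t)},\qquad\varepsilon_j\sqrt{m_j}=\frac14\theta^{1/4}\sqrt n. \tag{18}$$

Call the least and greatest elements of a cell its *endpoints*. Cells of level $k_j$ are intervals of $T$ with diameter less than $2\varepsilon_j$. This implies:

$(*)$ If a block contains $t,t'\in T$ with $|t-t'|\ge2\varepsilon_j$, then it contains an endpoint of the level-$k_j$ cell of $t$.

*The maximal cost.* Take $\theta=1/K$ and $T=T(\{W\})$, with $W$ from Proposition 1. The vectors $W$ and $g$ are independent and standard Gaussian whatever the order. By (17), $\mathbf EG(T)\lesssim\sqrt n$.

Let $P_j$ consist of the endpoints of the level-$k_j$ cells with codelength at most $m_j/16$. This set is determined by $(W,g)$, and $|P_j|\le2e^{m_j/16}$. On the event of Proposition 1, both $[X]$ and the point $t'$ of Lemma 5 belong to $T$, while $A_j$ misses $P_j$. By $(*)$, $\ell_{k_j}([X])>m_j/16$. Now (18) gives
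$$\mathbf E\max_{t\in T}\sigma_{\mathcal C}(t)\ge\frac{0.9}2\sum_{j=1}^K\varepsilon_j\sqrt{m_j/16}\gtrsim K\theta^{1/4}\sqrt n=K^{3/4}\sqrt n .$$

*The average cost.* Take $\theta=1/K^2$. Run a Brownian particle from the origin, independently of $g$. At time $1-s_j$, let every particle split into $N_j=\lfloor e^{m_j/16}\rfloor$ particles that move independently. Let $Q=\{X^v\}$ be the positions of the leaves $v$ at time $1$, and put $T=T(Q)$. Put $t_v=[X^v]$ if this point is in $T$, and $t_v=0$ otherwise. Let $\mu$ be the law of $t_v$ for a uniform leaf $v$.

Projecting onto a fixed direction and bounding the largest increment in each generation gives
$$\mathbf EG(Q\cup\{0\})\le\sqrt n\Big(1+\sum_j\sqrt{2s_j\ln(2N_1\cdots N_j)}\Big)\lesssim\sqrt n\,(1+K\sqrt\theta).$$
By (17), $\mathbf EG(T)\lesssim\sqrt n$.

Fix $j$. Choose a uniform particle among those that split at time $1-s_j$. For each of its $N_j$ children, choose a uniform descendant leaf. Each chosen leaf has a Brownian ancestral path, and we call it *good* if $E_j$ holds for that path. With probability at least $0.96$, at least half of the chosen leaves are good.

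Given the position $Z_j$ of the splitting particle, the chosen $X^v$ are independent with law $N(Z_j,s_j\mathrm{Id})$. For distinct chosen leaves $v,v'$, property 1 of Lemma 5 therefore gives
$$\mathbf P\big[v\text{ is good},\ [X^{v'}]\in A_j(X^v)\big]\le e^{-m_j/4}.$$
There are at most $e^{m_j/8}$ pairs, and blocks are nested or disjoint. So, with probability $1-o(1)$, the blocks of the good leaves are pairwise disjoint.

By $(*)$, each such block contains an endpoint of the cell of its leaf. Thus a cell of level $k_j$ contains $t_v$ for at most two good leaves. At most $2\sqrt{N_j}$ good leaves can then have $\ell_{k_j}(t_v)\le\frac12\log N_j$. Consequently, with probability at least $0.9$, a quarter of the chosen leaves have $\ell_{k_j}(t_v)\gtrsim m_j$.

A uniform element of the chosen leaves is a uniform leaf, so $\mathbf E\int\sqrt{\ell_{k_j}}\,d\mu\gtrsim\sqrt{m_j}$. By (18),
$$\mathbf E\int\sigma_{\mathcal C}\,d\mu\gtrsim K\theta^{1/4}\sqrt n=K^{1/2}\sqrt n .$$
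This proves the second bound. ∎

The sets used above have $\log|T|\le n^2$. The exponents in Theorem 1 are therefore also optimal as powers of $\log\log|T|$.

### D. Deterministic orders

When $T$ may depend on the order, a single scale forces a polynomial loss. The set we construct alternates between two small, distant balls, so it is a *snake* in the sense of Erschler and Mitrofanov [10]. They obtain snakes by a topological argument. Here Proposition 1 supplies snakes with $e^{\Omega(\sqrt n)}$ points.

**Theorem 3.** *For every linear order on $\mathbb R^n$, there is a finite set $T$ with $|T|\ge2$ and $\sigma_\prec(T)\gtrsim n^{1/4}G(T)$.*

*Proof.* Use Proposition 1 with $K=1$, so that $m=\sqrt n$ and $\tau=n^{-1/2}$. Let $S_0$ and $S_1$ be the points of $\Omega$ within distance $100$ of $W$ and of $RW$, respectively. With probability $1-o(1)$,
$$n^{1/4}\le|W-RW|\le2n^{1/4}, \tag{19}$$
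and then $S_0$ and $S_1$ are disjoint. In that case, split the ordered set $S_0\cup S_1$ into maximal runs of points from the same ball. Let $P$ consist of the last points of the runs if (19) holds and there are at most $e^{m/16}$ runs. Otherwise let $P$ be empty.

On the event of Proposition 1, the block $A$ meets both $S_0$ and $S_1$ but misses $P$. Under (19), such a block contains the last point of a run. So some realization satisfies (19) and has more than $e^{m/16}$ runs.

Let $T$ contain one point from each of the first $N=\lceil e^{m/16}\rceil$ runs. Then $G(T)\lesssim n^{1/4}+\sqrt{\ln N}\lesssim n^{1/4}$. Consecutive points of $T$ are at least $n^{1/4}/2$ apart. At the first level $k$ with $\rho_k<n^{1/4}/4$, the cells of an alphabetic sequence are therefore singletons, and some $t$ has $\ell_k(t)\ge\log N$. Hence $\sigma_\prec(T)\ge\frac14n^{1/4}\sqrt{\log N}\gtrsim\sqrt n$. ∎

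We do not know whether $1/4$ is the correct exponent for deterministic orders.
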